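# Speed limits for primal-dual dynamics for equality constrained strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how fast continuous-time primal-dual dynamics can minimize an $m$-strongly convex, $L$-smooth function under linear equality constraints. Rates are worst-case over all dimensions and may not depend on the condition number of the constraint matrix. Let $\alpha_1,\alpha_2$ be the primal and dual time scales, let $\sigma$ bound the nonzero singular values from below, and set $\rho_1=\alpha_1m/2$ and $\rho_2=2\alpha_2\sigma^2/L$. The gradient flow is known to have rate at least $\min(\rho_1,\rho_2)/2$. We allow arbitrary additional states and nonlinear feedback, provided that the constraint matrix enters only through the usual bilinear coupling and the other terms obey uniform Lipschitz and growth bounds. In this class, the supremum of achievable rates is exactly $\sqrt{\rho_1\rho_2}$. The limit needs no span assumption, and explicit accelerated dynamics with constant parameters approach it. We also show that the gradient flow with time-varying time scales of averages $\alpha_1,\alpha_2$ cannot reduce the primal-dual error at a rate above $\min(\rho_1,\rho_2)$, even if they are chosen with full knowledge of the problem.

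**Index Terms**—Acceleration, convex optimization, exponential stability, fundamental limits, primal-dual methods.

## I. INTRODUCTION

Consider the problem

$$\underset{x}{\text{minimize}}\;\; f(x)\qquad \text{subject to}\;\; Ex=q \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $m$-strongly convex with an $L$-Lipschitz gradient, and the nonzero singular values of $E\in\mathbb R^{d\times n}$ are at least $\sigma>0$. Descent in $x$ and ascent in $y$ on the Lagrangian $f(x)+y^T(Ex-q)$, with time scales $\alpha_1,\alpha_2>0$, give the Primal-Dual (PD) gradient flow

$$\dot x=-\alpha_1(\nabla f(x)+E^Ty),\qquad \dot y=\alpha_2(Ex-q). \tag{2}$$

Our results are stated in terms of

$$\rho_1:=\frac{\alpha_1m}{2},\qquad \rho_2:=\frac{2\alpha_2\sigma^2}{L},\qquad \rho_\star:=\sqrt{\rho_1\rho_2}=\sigma\sqrt{\frac{\alpha_1\alpha_2m}{L}}. \tag{3}$$

Flow (2) goes back to [1], and exponential stability of it and related flows was established in [2]–[4]. Ozaslan and Jovanović [5] certified a rate of at least $\min(\rho_1,\rho_2)/2$, whatever the rank and the condition number of $E$. Their tightness example concerns flow (2) itself, with constant time scales and $m=L$. They named accelerated dynamics with constant parameters as the next goal.

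Inertial PD dynamics achieve fast sublinear rates for convex problems [6]. Exponential rates have been obtained by letting a gain grow with time [7]–[9], or by assuming strong concavity in the dual variable [10]. For unconstrained problems, limits on continuous-time gradient dynamics appear in [11]. In discrete time, the numbers of gradients and matrix multiplications needed for (1) are known up to constant factors [12]–[14], and [15] synthesizes an algorithm motivated by the rate in [5]. The discrete-time lower bounds count the coordinates that an algorithm has reached. This count does not apply directly to a differential equation, which can make every coordinate nonzero immediately.

In this paper, we determine how far the rate in [5] can be improved without reintroducing the condition number of $E$. We keep the coupling terms $-\alpha_1E^Ty$ and $\alpha_2Ex$ and replace everything else by arbitrary dynamics that do not use $E$ and obey uniform Lipschitz and growth bounds. No such method has a worst-case rate above $\rho_\star$, and every smaller rate is attained with constant parameters. Hence, at the ratio $\alpha_2/\alpha_1$ that separates the two regimes of [5], its guarantee is within a factor of two of the best in this entire class. We also prove the limit $\min(\rho_1,\rho_2)$ for flow (2) with time-varying time scales of prescribed averages.

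Several tools are borrowed. The hard problem is built so that its dual is Nesterov's tridiagonal quadratic [16], and we hide it in the spirit of a resisting oracle [17]. We bound the speed at which information travels along it using exponential weights, as in Lieb–Robinson and Combes–Thomas estimates [18], [19]. The accelerated dynamics combine Nesterov's quadratic lower model [16], an averaging state like that in [7], and the positive-real design viewpoint of [15]. The analysis of time-varying time scales uses the real-zero property familiar from vibrating strings [20], together with Chebyshev steps [21].

Section II defines the problems and dynamics. Section III states the results, and Section IV proves them. Section V works out an example, and Section VI lists what remains open.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm. We write $\mathcal R(A)$, $\mathcal N(A)$, and $A^\dagger$ for the range, null space, and pseudoinverse of $A$.

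## II. BACKGROUND

Throughout, $0<m<L$ and $\sigma,\alpha_1,\alpha_2>0$ are fixed, $\kappa:=L/m$, and $\nu:=\sqrt{\alpha_1\alpha_2}$.

*Assumption 1:* We have $q\in\mathcal R(E)$, the function $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and every nonzero singular value of $E$ is at least $\sigma$.

Under Assumption 1, exactly one pair $(x^*,y^*)$ satisfies

$$\nabla f(x^*)=-E^Ty^*,\qquad Ex^*=q,\qquad y^*\in\mathcal R(E).$$

For $\bar\sigma>\sigma$, let $\mathcal P(\bar\sigma)$ be the set of problems, of all dimensions, that satisfy Assumption 1 and $\|E\|\le\bar\sigma$.

We consider *extended PD dynamics* with state $\psi=(v,y,\xi)$, initial condition $\psi(0)=0$, and output $x$:

$$\begin{aligned}\dot v&=-\alpha_1E^Ty+F_1(t,\psi), &\qquad \dot\xi&=F_3(t,\psi),\\ \dot y&=\alpha_2Ev+F_2(t,\psi), & x&=G(t,\psi).\end{aligned} \tag{4}$$

A *method* specifies the finite dimension of $\xi$ and the continuous maps $F=(F_1,F_2,F_3)$ and $G$. These may depend in any way on $n,d,f,q,\bar\sigma$, and the fixed parameters, but not on $E$. In particular, access to $f$ is not limited to gradients.

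*Assumption 2:* There is $\Lambda>0$, independent of $n,d,f,q$, such that both $\Phi=F$ and $\Phi=G$ satisfy

$$\|\Phi(t,\psi)-\Phi(t,\psi')\|\le\Lambda\|\psi-\psi'\|,\qquad \|\Phi(t,0)\|\le\Lambda(\|q\|+\|\nabla f(0)\|)$$

for all $t,\psi,\psi'$. The constant $\Lambda$ may depend on $\bar\sigma$, provided that $\Lambda/\bar\sigma\to0$ as $\bar\sigma\to\infty$.

Any fixed $\Lambda$ is allowed, however large. The class contains flow (2). It also contains inertial dynamics with constant coefficients in which $E$ and $E^T$ act on the extrapolated variables $x+\theta\dot x$ and $y+\theta\dot y$, since these variables can be taken as the first two states. It excludes gains that grow without bound in time and the term $E^TEx$ of augmented Lagrangians. Speeding up time increases $\nu$, so fixing the coupling removes the usual ambiguity of continuous-time rates [11].

*Definition 1:* A method has the *condition-number-free rate* $\rho$ if, for every $\bar\sigma>\sigma$, there is a constant $c(\bar\sigma)$ such that

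$$\|x(t)-x^*\|\le c(\bar\sigma)\,e^{-\rho t}\,(\|x^*\|+\|y^*\|)$$

for all $t\ge0$ and all problems in $\mathcal P(\bar\sigma)$.

The prefactor may grow arbitrarily fast with $\bar\sigma$, but it may not depend on the dimension.

## III. MAIN RESULTS

**Theorem 1:** A method of the form (4) that satisfies Assumption 2 cannot have a condition-number-free rate larger than $\rho_\star$. This remains true if only quadratic objective functions are considered.

To approach this limit, choose $\epsilon\in(0,1/2]$ and set

$$\rho:=(1-\epsilon)\rho_\star,\qquad k:=\frac{\kappa-1}{1-\epsilon}.$$

With the residual $r:=z-x+\nabla f(x)/m$, consider

$$\begin{aligned}\dot x&=(\rho/\epsilon)\,(v-x+r/k)\\ \dot z&=-\rho r\\ \dot v&=-\rho r+2\rho(z-v)-\alpha_1E^Ty\\ \dot y&=\alpha_2(Ev-q).\end{aligned} \tag{5}$$

These dynamics have constant parameters and evaluate $\nabla f$ at a single point.

**Theorem 2:** Let Assumption 1 hold. Every solution $\psi=(v,y,x,z)$ of (5) satisfies

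$$\|\psi(t)-\bar\psi\|\le c\,e^{-(1-\epsilon)\rho_\star t}\,\|\psi(0)-\bar\psi\|,\qquad t\ge0,$$

where $c$ depends only on $\kappa$, $\epsilon$, and $\alpha_2/\alpha_1$. The limit is

$$\bar v=\bar x=x^*,\qquad \bar z=x^*-\nabla f(x^*)/m,\qquad \bar y=(\rho/\rho_1)\,y^*+y_\perp,$$

where $y_\perp$ is the projection of $y(0)$ onto $\mathcal N(E^T)$.

Dynamics (5) have the form (4) with $\xi=(x,z)$, and they satisfy Assumption 2 with $\Lambda$ independent of $\bar\sigma$. Since $\|\nabla f(x^*)\|\le\bar\sigma\|y^*\|$, Theorem 2 gives the bound in Definition 1. Therefore, **the supremum of condition-number-free rates over all methods satisfying Assumption 2 is exactly $\rho_\star$.** Its value is the same for quadratic and general objective functions.

The limit depends on the time scales only through their product, so it should be compared with flow (2) at a good ratio $\alpha_2/\alpha_1$. At the threshold $\gamma:=mL/(4\sigma^2)$ of [5], we have $\rho_1=\rho_2=\rho_\star$, and the rate certified in [5, Theorem 1] is

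$$\frac{\rho_\star}{1+\sqrt{1-1/\kappa}}>\frac{\rho_\star}{2}. \tag{6}$$

No tuning or sharper analysis of (2) can close the remaining gap. For the scalar problem $f(x)=hx^2/2$ with $E=\sigma$, the characteristic polynomial of (2) is $s^2+\alpha_1hs+\nu^2\sigma^2$. If $\rho_{\rm pd}>0$ is a worst-case rate of (2), the case $h=m$ gives $\rho_{\rm pd}\le\alpha_1m/2$. For $h=L$, the polynomial must be nonnegative at $-\rho_{\rm pd}$, so $\nu^2\sigma^2\ge\rho_{\rm pd}(\alpha_1L-\rho_{\rm pd})\ge(2\kappa-1)\rho_{\rm pd}^2$. Thus, at every ratio,

$$\rho_{\rm pd}\le\rho_\star/\sqrt{2-1/\kappa}. \tag{7}$$

A different way to improve (2) is to vary the time scales,

$$\dot x=-a_1(t)(\nabla f(x)+E^Ty),\qquad \dot y=a_2(t)(Ex-q). \tag{8}$$

We call $(a_1,a_2)$ *admissible on $[0,T]$* if both functions are nonnegative and integrable, with $\int_0^Ta_i\,dt\le\alpha_iT$. Such schedules may be unbounded and may switch arbitrarily fast, so Theorem 1 does not cover them. Define

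$$\varphi(s):=\frac s2\log\frac{s+1}{s-1},\qquad s>1,$$

which decreases to $1$ as $s\to\infty$.

**Theorem 3:** Let $\bar\sigma>\sigma$.

(a) For every $T>0$, there are a quadratic problem in $\mathcal P(\bar\sigma)$, whose only saddle point is the origin, and a nonzero initial condition such that every schedule admissible on $[0,T]$ gives

$$\|(x(T),y(T))\|\ge\tfrac12\,e^{-T\min\{\rho_1,\;\varphi(\bar\sigma/\sigma)\rho_2\}}\,\|(x(0),y(0))\|. \tag{9}$$

(b) If $\alpha_2/\alpha_1$ is small enough, depending on $m,L,\sigma,\bar\sigma$, then some periodic schedule with averages $\alpha_1,\alpha_2$ makes (8) converge with a rate larger than $\rho_2$, uniformly over the quadratic problems in $\mathcal P(\bar\sigma)$.

In part (a), the problem is chosen before the schedule, so (9) covers feedback rules and schedules that know the solution. Letting $\bar\sigma\to\infty$ shows that no condition-number-free rate for the primal-dual error of (8) exceeds $\min(\rho_1,\rho_2)$. At every ratio of time scales, this is at most twice the guarantee of [5].

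Both terms in (9) are asymptotically tight for quadratics. The rate certified in [5, Sec. IV-D] tends to $\rho_1$ as $\alpha_2/\alpha_1\to\infty$. By part (b), the factor $\varphi(\bar\sigma/\sigma)$, which tends to one, cannot be replaced by one.

## IV. PROOFS OF MAIN THEOREMS

Sections IV-A to IV-C prove Theorem 1, Section IV-D proves Theorem 2, and Sections IV-E and IV-F prove Theorem 3. Auxiliary symbols are local to each proof, except for

$$R:=\frac{\bar\sigma}{\sigma}\sqrt\kappa,\qquad \vartheta:=\frac12\log\frac{R+1}{R-1}.$$

### A. A chain of constraints

Replacing $y$ by $\sqrt{\alpha_1/\alpha_2}\,y$ brings (4) to

$$\dot\psi=J\psi+F(t,\psi),\qquad J=\nu\begin{bmatrix}0&-E^T&0\\E&0&0\\0&0&0\end{bmatrix}. \tag{10}$$

This changes $\Lambda$ by a factor that depends only on $\alpha_2/\alpha_1$. Fix $b>0$, take $\bar\sigma$ so large that $\vartheta<b$, and fix a horizon $T>0$. Below, $c_1,\dots,c_4$ are positive constants that do not depend on $T$ or on the integers $N$ and $M$.

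Let $x=(u,w)$ and $f(x)=(m\|u\|^2+L\|w\|^2)/2$, with Hessian $H$. On the variables $u_0,\dots,u_N$ and $w_0,\dots,w_N$, impose

$$\frac{\bar\sigma}{2}(u_j-u_{j-1})+\frac{\sigma}{2}(w_j+w_{j-1})=q_j,\qquad j=1,\dots,N, \tag{11}$$

where $q$ is the first coordinate vector. If $A$ is the adjacency matrix of the path on $N$ vertices, then

$$EE^T=\frac{\bar\sigma^2}{4}(2I-A)+\frac{\sigma^2}{4}(2I+A).$$

Since $\|A\|\le2$, the matrix $E$ has full row rank and singular values in $[\sigma,\bar\sigma]$. Similarly,

$$S:=EH^{-1}E^T=s_0\big(2\cosh(2\vartheta)I-A\big),\qquad s_0:=\frac{\sigma^2(R^2-1)}{4L}.$$

The solution is $y^*=-S^{-1}q$ and $x^*=-H^{-1}E^Ty^*$. Solving the three-term recursion gives

$$y_j^*=-\frac{\sinh(2\vartheta(N+1-j))}{s_0\sinh(2\vartheta(N+1))},\qquad w_N^*=-\frac{\sigma}{2L}\,y_N^*.$$

Hence $s_0|y_j^*|\le e^{-2\vartheta j}$ and $s_0|y_N^*|\ge(1-e^{-4\vartheta})e^{-2\vartheta N}$, so

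$$\|x^*\|+\|y^*\|\le c_1,\qquad |w_N^*|\ge c_2e^{-2\vartheta N}. \tag{12}$$

Assign the primal coordinates $(u_j,w_j)$ to *level* $2j$ and the dual coordinate $y_j$ to level $2j-1$. For $0\le\ell\le2N$, let $P_\ell$ project $\psi$ onto the coordinates of $(v,y)$ at level $\ell$. The matrix $J$ joins only adjacent levels, so $J=J_+-J_+^T$, where $J_+$ raises the level by one. Each block of $J_+$ is a row or column with entries $\pm\nu\bar\sigma/2$ and $\pm\nu\sigma/2$. Different blocks have orthogonal domains and orthogonal ranges, and therefore

$$\|J_+\|=h:=\frac\nu2\sqrt{\bar\sigma^2+\sigma^2}.$$

### B. Hiding the chain

The map $F$ could act on the far end of the chain directly. To prevent this, we take $u,w,y\in\mathbb R^M$ with $M>N$, and choose which coordinates play the roles of $u_j,w_j,y_j$. All other entries of $E$ are zero. The resulting problem lies in $\mathcal P(\bar\sigma)$, and (12) still holds.

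Levels $0$ and $1$ use the first coordinates of their blocks. Thus $f$ and $q$, and consequently $F$ and $G$, do not depend on the remaining choices.

Let $J^\ell$ retain only the blocks of $J$ that join two levels below $\ell$, and define $\psi^\ell$ by

$$\dot\psi^\ell=J^\ell\psi^\ell+F(t,\psi^\ell),\qquad\psi^\ell(0)=0.$$

This trajectory is determined before level $\ell$ is placed. The matrix $J^\ell$ is skew-symmetric and $\|q\|+\|\nabla f(0)\|=1$, so Assumption 2 gives $1+\|\psi^\ell(t)\|\le e^{\Lambda t}$. Hence

$$\|F(t,\psi^\ell(t))\|\le\Lambda e^{\Lambda t},\qquad \|G(t,\psi^\ell(t))\|\le\Lambda e^{\Lambda t}. \tag{13}$$

We place the levels $\ell=2,\dots,2N$ in order. Give each coordinate $i$ of $(v,y)$ the score $\int_0^T[F(t,\psi^\ell)]_i^2\,dt$, adding $[G(T,\psi^\ell(T))]_i^2$ if $i$ is primal. By (13), the scores sum to at most $(T+1)\Lambda^2e^{2\Lambda T}$. Each of the three blocks has at least $M-N$ unused coordinates. We can therefore place level $\ell$ on unused coordinates whose scores are at most

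$$\eta^2:=\frac{(T+1)\Lambda^2e^{2\Lambda T}}{M-N}.$$

Define

$$g(t):=\Big(\sum_{\ell=0}^{2N}e^{2b\ell}\,\|P_\ell F(t,\psi^\ell(t))\|^2\Big)^{1/2}.$$

Using (13) for $\ell\le1$, and the scores with the Cauchy–Schwarz inequality for $\ell\ge2$, we obtain

$$\int_0^Tg\,dt\le(1+e^b)e^{\Lambda T}+2Ne^{2bN}\sqrt{2T}\,\eta.$$

Given $T$ and $N$, we choose $M$ so large that

$$\int_0^Tg\,dt\le(2+e^b)e^{\Lambda T},\qquad \eta\le\frac{c_2}{4}e^{-2\vartheta N}. \tag{14}$$

### C. The speed of propagation

Let $\psi$ solve (10) for the complete chain. Set $W:=\sum_\ell e^{b\ell}P_\ell$ and

$$Z:=\|W\psi\|,\qquad D:=\Big(\sum_{\ell=0}^{2N}e^{2b\ell}\,\|\psi-\psi^\ell\|^2\Big)^{1/2}.$$

Both functions are absolutely continuous and vanish at $t=0$. The differential inequalities below hold almost everywhere.

*Growth of $Z$.* Since $WJ=(e^bJ_+-e^{-b}J_+^T)W$,

$$\langle W\psi,WJ\psi\rangle=2\sinh(b)\,\langle W\psi,J_+W\psi\rangle\le2h\sinh(b)\,Z^2.$$

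Also, $\|P_\ell F(t,\psi)\|\le\|P_\ell F(t,\psi^\ell)\|+\Lambda\|\psi-\psi^\ell\|$, so $\|WF(t,\psi)\|\le g+\Lambda D$. Therefore

$$\dot Z\le2h\sinh(b)\,Z+\Lambda D+g. \tag{15}$$

*Growth of $D$.* The difference $\delta_\ell:=\psi-\psi^\ell$ satisfies

$$\dot\delta_\ell=J^\ell\delta_\ell+(J-J^\ell)\psi+F(t,\psi)-F(t,\psi^\ell).$$

The first term is orthogonal to $\delta_\ell$. The matrix $J-J^\ell$ has norm at most $2h$ and acts only on levels $\ell-1$ and above. With $C_b:=e^b/\sqrt{1-e^{-2b}}$, summing a geometric series gives

$$\sum_\ell e^{2b\ell}\|(J-J^\ell)\psi\|^2\le4h^2\sum_j\|P_j\psi\|^2\sum_{\ell\le j+1}e^{2b\ell}\le4h^2C_b^2Z^2.$$

By the Cauchy–Schwarz inequality,

$$\dot D\le2hC_bZ+\Lambda D. \tag{16}$$

*Completion of the proof.* Let

$$\theta:=\sqrt{\Lambda/(2hC_b)},\qquad \beta:=2h\sinh b+\sqrt{2hC_b\Lambda}+\Lambda.$$

Inequalities (15) and (16) imply $\frac{d}{dt}(Z+\theta D)\le\beta(Z+\theta D)+g$. Gronwall's inequality and (14) then give $\Lambda D(T)\le c_3e^{(\beta+\Lambda)T}$.

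The $w_N$-entry of $G(T,\psi^{2N}(T))$ has magnitude at most $\eta$. Hence the $w_N$-entry of the output $x(T)$ has magnitude at most

$$\eta+\Lambda\|\delta_{2N}(T)\|\le\frac{c_2}{4}e^{-2\vartheta N}+c_3e^{(\beta+\Lambda)T-2bN}.$$

Take $N$ to be the smallest positive integer with $c_3e^{(\beta+\Lambda)T-2(b-\vartheta)N}\le c_2/4$. This choice does not depend on $M$. By (12),

$$\|x(T)-x^*\|\ge\frac{c_2}{2}e^{-2\vartheta N}\ge c_4\exp\Big(-\frac{\vartheta(\beta+\Lambda)}{b-\vartheta}\,T\Big).$$

Since $T$ is arbitrary and $\|x^*\|+\|y^*\|\le c_1$, every condition-number-free rate satisfies

$$\rho\le\frac{\vartheta}{b-\vartheta}\Big(2h\sinh b+\sqrt{2hC_b\Lambda}+2\Lambda\Big).$$

As $\bar\sigma\to\infty$, we have $\vartheta\to0$, $2h\vartheta\to\nu\sigma/\sqrt\kappa=\rho_\star$, and $\Lambda\vartheta\to0$. Thus $\rho\le\rho_\star\sinh(b)/b$. Letting $b\to0$ proves Theorem 1. ∎

### D. Exponential stability of (5)

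Substitution shows that $\bar\psi$ is an equilibrium. Let tildes denote deviations from it. Since $\dot y\in\mathcal R(E)$, we have $\tilde y(t)\in\mathcal R(E)$ for all $t$.

The function

$$g(\tilde x):=\frac{f(x)-f(x^*)-\langle\nabla f(x^*),\tilde x\rangle}{m}-\frac{\|\tilde x\|^2}{2}$$

is convex, has a $(\kappa-1)$-Lipschitz gradient, and satisfies $g(0)=0$ and $\nabla g(0)=0$. Set $u:=\nabla g(\tilde x)$, so that $r=\tilde z+u$. By [16, Theorem 2.1.5], all points $a,a'$ satisfy

$$g(a')\ge g(a)+\langle\nabla g(a),a'-a\rangle+\frac{\|\nabla g(a')-\nabla g(a)\|^2}{2(\kappa-1)}.$$

Applying this to $0$ and $\tilde x$ in both orders gives

$$\frac{\|u\|^2}{2(\kappa-1)}\le g(\tilde x)\le\langle u,\tilde x\rangle-\frac{\|u\|^2}{2(\kappa-1)}. \tag{17}$$

Since $\epsilon\le1/2$, it follows that

$$\langle u,\tilde x\rangle-2\epsilon g\ge(1-2\epsilon)g+\frac{\|u\|^2}{2(\kappa-1)}\ge\frac{\|u\|^2}{k}. \tag{18}$$

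Introduce

$$p:=\tilde z+k\tilde v,\qquad s:=\tilde z-\tilde v,\qquad w:=\alpha_1E^T\tilde y-\rho s.$$

Then $\tilde v=(p-s)/(k+1)$, and (5) yields

$$\begin{aligned}\dot p+\rho p&=-(k+1)\rho u-kw\\ \dot s+\rho s&=w\\ \dot w+\rho w&=\tfrac{\nu^2}{k+1}E^TE(p-s)+\rho^2s\\ \dot{\tilde x}&=(\rho/\epsilon)\big((p+u)/k-\tilde x\big).\end{aligned} \tag{19}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal R(E^T)$, and let $s_\perp:=(I-\Pi)s$. We have $(I-\Pi)w=-\rho s_\perp$, so $s_\perp(t)=e^{-2\rho t}s_\perp(0)$.

Set $Q:=(k+1)\nu^{-2}(E^TE)^\dagger$. Since $k+1\le\kappa/(1-\epsilon)$ and $\rho^2=(1-\epsilon)^2\nu^2\sigma^2/\kappa$,

$$0\preceq\rho^2Q\preceq(1-\epsilon)\Pi. \tag{20}$$

We use the nonnegative function $V:=V_0+\epsilon k\,g(\tilde x)$, where

$$V_0:=\frac{\|p\|^2+k\langle w,Qw\rangle+k\langle s,(\Pi-\rho^2Q)s\rangle}{2(k+1)}.$$

The third equation in (19) gives $Q(\dot w+\rho w)=\Pi p-(\Pi-\rho^2Q)s$. The terms containing $\Pi-\rho^2Q$ therefore cancel in $\dot V_0+2\rho V_0$, leaving

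$$\dot V_0+2\rho V_0=-\rho\langle p,u\rangle-\frac{k}{k+1}\langle p,(I-\Pi)w\rangle=-\rho\langle p,u\rangle+\frac{k\rho}{k+1}\langle p,s_\perp\rangle.$$

The last equation in (19) and inequality (18) give

$$\epsilon k(\dot g+2\rho g)=\rho\langle p,u\rangle+\rho\big(\|u\|^2-k(\langle u,\tilde x\rangle-2\epsilon g)\big)\le\rho\langle p,u\rangle.$$

Adding the two relations, we obtain

$$\dot V+2\rho V\le\rho\|p\|\|s_\perp\|\le\rho\sqrt{2(k+1)V}\,e^{-2\rho t}\|s_\perp(0)\|,$$

which integrates to

$$e^{\rho t}\sqrt{V(t)}\le\sqrt{V(0)}+\sqrt{(k+1)/2}\,\|s_\perp(0)\|. \tag{21}$$

It remains to compare $V$ with the state, uniformly in $E$. Because $E(E^TE)^\dagger E^T$ projects onto $\mathcal R(E)$, and by (20),

$$\|\alpha_1Q^{1/2}E^T\tilde y\|^2=(k+1)\frac{\alpha_1}{\alpha_2}\|\tilde y\|^2,\qquad \|\rho Q^{1/2}s\|\le\|\Pi s\|.$$

Together with (17), (20), and $g\le(\kappa-1)\|\tilde x\|^2/2$, these relations show that

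$$C^{-1}\big(\|p\|^2+\|\Pi s\|^2+\|\tilde y\|^2+\|u\|^2\big)\le V\le C\|\tilde\psi\|^2,$$

where $C$ depends only on $\kappa$, $\epsilon$, and $\alpha_2/\alpha_1$. By (21) and the decay of $s_\perp$, the vectors $p,s,\tilde y,u$ are bounded by a constant of the same kind times $e^{-\rho t}\|\tilde\psi(0)\|$. The same then holds for $\tilde v$ and $\tilde z$. Finally, $\tilde x$ is the output of a first-order filter with input $(p+u)/k$ and decay rate $\rho/\epsilon\ge2\rho$, so it obeys such a bound as well. This proves Theorem 2. ∎

### E. Time-varying time scales

We construct one problem for each term of the minimum in (9).

*The primal limit.* Let $n=d=2$, $f(x)=m\|x\|^2/2$, $E=\sigma I$, and $q=0$. Take $x(0)$ and $y(0)$ to be the first and second coordinate vectors. Along (8),

$$\tfrac{d}{dt}\det[x\;\,y]=-m\,a_1(t)\det[x\;\,y].$$

Therefore $\|x(T)\|^2+\|y(T)\|^2\ge2\det[x(T)\;\,y(T)]\ge2e^{-2\rho_1T}$, as required.

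*The dual limit.* First consider the scalar problem $f(x)=Lx^2/2$, $E=\sqrt\lambda$, $q=0$, with $x(0)=0$ and $y(0)=1$. Writing $x=-\sqrt\lambda\,p/L$ turns (8) into

$$\dot p=La_1(y-p),\qquad \dot y=-\lambda a_2p/L,\qquad p(0)=0,\quad y(0)=1. \tag{22}$$

For a fixed admissible schedule, $Y(\lambda):=y(T)$ is an entire function of $\lambda\in\mathbb C$. Gronwall's inequality applied to $|y|+\sqrt{|\lambda|}\,|p|$ gives

$$|Y(\lambda)|\le\exp\big(\sqrt{|\lambda|}\,(\alpha_1L+\alpha_2/L)\,T\big). \tag{23}$$

We claim that all zeros of $Y$ are real and positive. From (22),

$$\tfrac{d}{dt}\operatorname{Im}(\bar py)=-La_1\operatorname{Im}(\bar py)-(a_2/L)|p|^2\operatorname{Im}\lambda,$$

where the bar denotes complex conjugation. If $Y(\lambda)=0$, then $\operatorname{Im}(\bar py)$ vanishes at both $0$ and $T$. For $\operatorname{Im}\lambda\ne0$, variation of constants forces $a_2p=0$ almost everywhere. Then $y\equiv1$, a contradiction. For $\lambda\le0$, system (22) preserves nonnegativity and $y$ is nondecreasing, so $Y(\lambda)\ge1$. This proves the claim.

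At $\lambda=0$, we have $y\equiv1$ and $0\le p\le1$. Hence $Y(0)=1$ and $-Y'(0)\le\alpha_2T/L$. By Hadamard's theorem [22], an entire function of order less than one that equals one at the origin is the product of its normalized linear factors. Thus

$$Y(\lambda)=\prod_j(1-\eta_j\lambda),\qquad \eta_j>0,\qquad \sum_j\eta_j\le\frac{\alpha_2T}{L}. \tag{24}$$

Next, we construct a probability measure $\omega$ on $[\sigma^2,\bar\sigma^2]$ such that

$$\int\log|1-\eta\lambda|\,d\omega(\lambda)\ge-2\varphi(\bar\sigma/\sigma)\,\sigma^2\eta\qquad\text{for all }\eta\ge0. \tag{25}$$

Let

$$s_0:=\log\frac{\bar\sigma+\sigma}{\bar\sigma-\sigma},\qquad \beta:=\frac{s_0}{\sinh s_0}\in(0,1),\qquad h:=\frac{\sigma^{-2}-\bar\sigma^{-2}}{2}.$$

Give $\theta\in[0,\pi]$ the density $(1+\beta\cos\theta)/\pi$, and let $\omega$ be the law of $\lambda$ defined by $1/\lambda=h(\cosh s_0+\cos\theta)$. This value of $\lambda$ ranges over $[\sigma^2,\bar\sigma^2]$.

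For real $\tau$, let $U(\tau)$ be the mean of $\log|\cos\theta-\tau|$ under this density. Write $\tau=(\zeta+1/\zeta)/2$ with $|\zeta|\ge1$. The Fourier expansion

$$\log|\cos\theta-\tau|=\log\frac{|\zeta|}{2}-2\sum_{j\ge1}\frac{\operatorname{Re}(\zeta^{-j})}{j}\cos j\theta$$

gives $U(\tau)=\log(|\zeta|/2)-\beta\operatorname{Re}(1/\zeta)$. Consequently,

$$U(\tau)+\log2+\beta\tau=\begin{cases}0,&|\tau|\le1,\\ s\pm\beta\sinh s,&\tau=\pm\cosh s,\;s\ge0.\end{cases}$$

Since $s/\sinh s$ is decreasing, the right-hand side is nonnegative for $\tau\ge\tau_0:=-\cosh s_0$, and it vanishes at $\tau_0$. The integral in (25) equals $U(\tau_0+\eta/h)-U(\tau_0)$, which is therefore at least $-\beta\eta/h$. Finally, $h\sinh s_0=1/(\sigma\bar\sigma)$, so $\beta/h=\sigma\bar\sigma s_0=2\varphi(\bar\sigma/\sigma)\sigma^2$. This proves (25).

We sum (25) over the factors in (24). The sum and integral can be interchanged because the terms have the summable upper bounds $\eta_j\bar\sigma^2$. Jensen's inequality then yields

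$$\int Y^2\,d\omega\ge\exp\Big(2\int\log|Y|\,d\omega\Big)\ge e^{-2\varphi(\bar\sigma/\sigma)\rho_2T}.$$

By (23) and Cauchy's estimates, the functions $Y^2$ of all admissible schedules have a common Lipschitz constant on $[\sigma^2,\bar\sigma^2]$. Taking sufficiently many equally spaced quantiles $\lambda_1,\dots,\lambda_n$ of $\omega$, we obtain

$$\frac1n\sum_{i=1}^nY(\lambda_i)^2\ge\frac14\,e^{-2\varphi(\bar\sigma/\sigma)\rho_2T}$$

for all admissible schedules at once. The required problem is $f(x)=L\|x\|^2/2$, $E=\operatorname{diag}(\sqrt{\lambda_i})$, $q=0$, with $x(0)=0$ and $y(0)=(1,\dots,1)$. This proves Theorem 3(a). ∎

### F. Tightness of the dual limit in (9)

Let $f$ be quadratic with Hessian $H$, and set $\mu:=\sigma^2/L$. On $\mathcal R(E)$, the spectrum of $S=EH^{-1}E^T$ lies in $[\mu,\mu R^2]$. Let $p_N(s)=\prod_{i=1}^N(1-\eta_is)$ be the Chebyshev polynomial of this interval, normalized by $p_N(0)=1$. Then

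$$\max_{[\mu,\mu R^2]}|p_N|=\frac{1}{\cosh(2N\vartheta)},\qquad \Gamma:=\sum_i\eta_i=\frac{N\tanh(2N\vartheta)}{\mu R}\le\frac{N}{\mu R}.$$

Since $\vartheta>1/R$, we can fix $N$ so that $\max|p_N|<e^{-2\mu\Gamma}$.

Use a period of length $T=\Gamma/\alpha_2$, in which $N+1$ primal phases alternate with $N$ dual phases. A primal phase has $a_2=0$ and $\int a_1=B:=\alpha_1T/(N+1)$. The $i$th dual phase has $a_1=0$ and $\int a_2=\eta_i$. The averages are $\alpha_1$ and $\alpha_2$. On the errors $\tilde x$ and $\tilde y\in\mathcal R(E)$, the two kinds of phase act as

$$\tilde x\mapsto-H^{-1}E^T\tilde y+e^{-BH}(\tilde x+H^{-1}E^T\tilde y),\qquad \tilde y\mapsto\tilde y+\eta_iE\tilde x.$$

As $\alpha_2/\alpha_1\to0$, we have $B\to\infty$. The map over one period then converges, uniformly over the quadratic problems in $\mathcal P(\bar\sigma)$, to

$$(\tilde x,\tilde y)\mapsto\big(-H^{-1}E^Tp_N(S)\tilde y,\;p_N(S)\tilde y\big).$$

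In the norm $\delta\|\tilde x\|+\|\tilde y\|$, this map has norm at most $(1+\delta\bar\sigma/m)\max|p_N|$. Choose $\delta$ small and then $B$ large. The norms of the period maps are then bounded by a number smaller than $e^{-2\mu\Gamma}=e^{-\rho_2T}$. Growth within a period is uniformly bounded, which proves Theorem 3(b). ∎

## V. AN EXAMPLE

The experiments in [5] use $(m,L,\sigma)=(1,10,0.1)$. We take $\alpha_1=1$ and $\alpha_2=\gamma=250$. The values below come from the formulas in Section III and involve no simulation.

| Dynamics | Type of bound | Rate |
|---|---|---|
| Flow (2) | guarantee (6), from [5] | 0.257 |
| Flow (2), any ratio with $\alpha_1\alpha_2=250$ | limit (7) | 0.363 |
| Dynamics (5), $\epsilon=0.1$ | guarantee, Theorem 2 | 0.450 |
| Dynamics (5), $\epsilon=0.01$ | guarantee, Theorem 2 | 0.495 |
| Any method (4) under Assumption 2 | limit, Theorem 1 | 0.500 |
| Flow (8), any admissible schedule | limit, Theorem 3 as $\bar\sigma\to\infty$ | 0.500 |

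Dynamics (5) are also accelerated when the rate is measured against the fastest mode of the uncoupled system, in the spirit of [11]. For $E=0$ and a Hessian eigenvalue $h\in[m,L]$, the primal eigenvalues of (5) are $-2\rho$ and the roots of

$$s^2+\rho\Big(1+\frac{1-(h/m-1)/k}{\epsilon}\Big)s+\frac{\rho^2h}{\epsilon m}.$$

Complex roots have modulus at most $\rho\sqrt{\kappa/\epsilon}$. Real roots are at most $-\rho$ by Theorem 2, and their sum is at least $-\rho(1+1/\epsilon)$, so each is at least $-\rho/\epsilon$.

The ratio of the fastest uncoupled mode to the rate is therefore at most $\max\{1/\epsilon,\sqrt{\kappa/\epsilon}\}$. For flow (2), this ratio is at least $\alpha_1L/\rho_1=2\kappa$. In the example with $\epsilon=0.1$, the uncoupled modes of (5) have modulus at most $4.5$, while flow (2) has one of modulus $10$.

## VI. CONCLUSION

For uniformly Lipschitz dynamics that use the constraint matrix only through the PD coupling, the supremum of condition-number-free rates is $\sigma\sqrt{\alpha_1\alpha_2m/L}$. Explicit dynamics with constant parameters approach this value for all smooth strongly convex objective functions, whereas the gradient flow falls short by a factor of at least $\sqrt{2-1/\kappa}$. Varying the time scales of the gradient flow at fixed averages can at most double the guarantee of [5].

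We have not shown that a single method satisfying Assumption 2 attains the supremum. For time-varying time scales, the best rate at intermediate ratios remains open, as does the question of whether $\rho_2$ can be reached for nonquadratic objective functions.
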